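# The Minimax Cost of Retraining in Change Detection for Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed learning machine is retrained from time to time, and each new version affects the inputs it receives next. We determine what this feedback costs a test for a jump in the parameters. Consider the Gaussian linear model with $d\ge3$ parameters, $r\ge1$ retrainings and an arbitrary unknown feedback rule. The minimax error for detecting a known jump in one known coordinate, with observed information at least $\rho$, lies between $\mathbb P(\chi^2_{r(d-1)}>\rho/4)$ and $2\,\mathbb P(\chi^2_{rd+2}>\rho/4)$. In the worst case, each retraining thus adds about $d$ degrees of freedom. If the rule is known, each retraining after the first still adds at least $\lfloor (d-1)/2\rfloor$. With bounded covariates and parameters, a known changepoint, $r\ge2$, large $d$ and $n\ge d^3$ observations, the detection boundary has order $d\min\{r,\log n\}$ at every sparsity. For any bounded regression class augmented with three linear weights, one retraining (unknown rule) or two (known rule) make detection at least as hard as learning. Finally, in the linear model with an unknown rule, adding Gaussian noise to the learner's responses is an asymptotically optimal remedy when the learner may lose only a small fraction of its accuracy.

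## 1 Introduction

A learning machine in service takes part in producing its own data. The answers of a chatbot affect the next questions, and the decisions of a vehicle affect the next scenes. The loop is usually closed only a few times: one version collects a batch of data, is retrained on it, and is replaced.

Liu, Salmon and Harchaoui [1] proposed to monitor such machines with a score test that can be computed by automatic differentiation. Their *auto-test* scans over small sets of parameters, following [2], so that a jump in $p$ coordinates is tested with $p$ degrees of freedom. Their model allows arbitrary dependence on the past. Their analysis, however, assumes that the normalized Fisher information converges, which feedback need not respect.

We ask what any monitor can detect when the machine is retrained $r$ times. We prove four results, all for Gaussian noise.

- In a linear model with $d$ parameters and an unknown feedback rule, the score statistic must be calibrated with about $rd$ additional degrees of freedom. No other test avoids this cost.
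- From the second retraining on, knowing the feedback rule does not change the order of the cost. For bounded covariates and parameters, the cost saturates after about $\log n$ retrainings.
- The obstruction is not specific to linear models. For any bounded regression class augmented with three linear weights, detecting a jump in one of these weights is at least as hard as learning the regression function.
- In the linear model, the cost can be avoided by withholding information from the learner. We find the asymptotically optimal exchange rate over all ways of doing so.

The lower bounds concern the worst feedback rule. They hold even when the time, the coordinate and the size of the jump are known. Proofs are in the Appendix.

**Previous work on inference under feedback.** Lai and Wei [3] showed that feedback can bias least squares, and the self-normalized inequality of [4] bounds the resulting squared standardized error by $O(d\log n)$. Lattimore [5], in continuous time, and Khamaru et al. [6], in discrete time, proved lower bounds of this order when the design may be updated after every observation. Lin et al. [7] asked how the cost depends on the degree of adaptivity, and answered in terms of the number of adaptive coordinates. We answer in terms of the number of updates. In particular, two updates already cost order $d$, and $O(\log n)$ updates cost as much as full adaptivity.

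The batched estimator of [8] uses the information available within each batch. Our lower bounds concern the total observed information, which also includes comparisons between batches. For $r=1$, our calibration is related to Scheffé's bound in post-selection inference [9].

Randomizing responses to protect later inference is known [10, 11, 12], as is the notion of information left over after conditioning on a selection [13]. Lower bounds for answering adaptive queries appear in [14]. Our addition is a converse with the sharp constant over all release mechanisms, for unconditional tests.

## 2 Score-Based Change Detection under Feedback

We observe
$$
Y_k=x_k^\top\theta_k+\varepsilon_k,\qquad \theta_k=\theta+\Delta\,\mathbf 1\{k>\tau\},\qquad k=1,\dots,n,
$$
where $\theta\in\mathbb R^d$ is unknown and the $\varepsilon_k$ are i.i.d. $\mathcal N(0,1)$.

The indices are divided into fixed consecutive batches $B_0,\dots,B_r$, some of which may be empty. A *feedback rule* produces all covariates of $B_j$ from the data of the earlier batches and from a private random seed independent of the noise. It represents both the retraining and the reaction of the environment to the new version.

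The null hypothesis is $\Delta=0$. We consider two alternatives.

**(P0) A known jump.** The changepoint $\tau$ is known and $\Delta=e_1$, the first basis vector.

**(P1) A sparse jump.** The changepoint $\tau$ is unknown and $\Delta$ has at most $P$ nonzero entries.

### 2.1 Score statistic and observed information

Let $X$ be the design matrix, and let $X_+$ be $X$ with its first $\tau$ rows set to zero. Let $\widetilde X$ be the residual of $X_+$ after projection on the columns of $X$. The partial observed information of [1] is $\widetilde X^\top\widetilde X$. Their truncated score statistic, with pseudo-inverses where needed, is
$$
R_n(\tau,T)=\|\Pi_TY\|^2,
$$
where $\Pi_T$ projects on the columns of $\widetilde X$ indexed by $T\subset[d]$.

We measure a jump by the noncentrality of this statistic,
$$
\mathcal J=\|\widetilde X\Delta\|^2=\min_{\vartheta\in\mathbb R^d}\sum_{k=1}^n\big(x_k^\top\theta_k-x_k^\top\vartheta\big)^2. \tag{1}
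$$
This is the squared distance from the true means to the nearest model without a change.

### 2.2 Minimax error

Since the design is random, so is $\mathcal J$. The *risk at level $\rho>0$* of a possibly randomized test $\psi$ is
$$
\sup_{\text{null}}\ \mathbb P(\psi=1)+\sup_{\text{alternative}}\ \mathbb P(\psi=0,\ \mathcal J\ge\rho).
$$

If the rule is *known*, it is fixed, the test may depend on it, and the suprema run over parameters. If the rule is *unknown*, the suprema run over pairs of a parameter and a rule. The worst rule may then depend on the parameter and on the hypothesis.

For (P0), let $\mathcal R^{\rm unk}_r(\rho)$ be the infimum of the risk over tests when the rule is unknown, in the worst case over $n$, the batches and $\tau$. Define $\mathcal R^{\rm kn}_r(\rho)$ in the same way for the worst known rule. Without retraining the problem is a Gaussian shift, and both quantities equal $\mathbb P(\chi^2_1>\rho/4)$.

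## 3 Level and Power

### 3.1 Null hypothesis

Write $q_D(\alpha)$ for the upper $\alpha$-quantile of a distribution $D$.

**Proposition 1 (Calibration).** *For every rule, every $\tau$ and every $T$, the variable $\|\Pi_T\varepsilon\|^2$ is stochastically dominated by $\chi^2_{rd+2|T|}$. Consequently, with*
$$
H=q_{\chi^2_{rd+2P}}\Big(\alpha\Big/\Big[n\tbinom dP\Big]\Big),
$$
*the scan test $\psi=\mathbf 1\{\max_{\tau,\,|T|=P}R_n(\tau,T)>H\}$ has false alarm rate at most $\alpha$. Under (P1) it satisfies $\mathbb P(\psi=0,\ \mathcal J>4H)\le\alpha$.*

### 3.2 Minimax power

Our main result shows that the additional degrees of freedom are unavoidable. We set $\chi^2_0=0$.

**Theorem 1 (Degrees of freedom).** *For all $d\ge3$, $r\ge1$ and $\rho>0$,*
$$
\mathbb P\big(\chi^2_{r(d-1)}>\rho/4\big)\ \le\ \mathcal R^{\rm unk}_r(\rho)\ \le\ 2\,\mathbb P\big(\chi^2_{rd+2}>\rho/4\big),
$$
$$
\mathbb P\big(\chi^2_{(r-1)\lfloor (d-1)/2\rfloor}>\rho/4\big)\ \le\ \mathcal R^{\rm kn}_r(\rho)\ \le\ \mathcal R^{\rm unk}_r(\rho).
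$$

As $d\to\infty$, the detection boundary for an unknown rule is therefore $(4+o(1))\,rd$. For a known rule it is at least $(2-o(1))(r-1)d$.

In the constructions behind the lower bounds, only one covariate reacts to feedback, and all the others are fixed in advance. After averaging over $\theta$, the data have exactly the same law with and without the jump.

Theorem 1 allows $n$ to be arbitrarily large. The next result accounts for the sample size.

**Theorem 2 (Bounded models).** *Suppose that all entries of $x_k$, $\theta$ and $\Delta$ are restricted to $[-1,1]$. There are absolute constants $c,C,d_0>0$ such that the following holds for $d\ge d_0$, $n\ge d^3$ and $r\ge1$.*

*(a) If $r\ge2$, there are batches, a changepoint and a known deterministic rule for which every test for (P0) has risk at least $0.9$ at level $c\,d\min\{r,\log n\}$. If the rule is unknown, the same bound holds for $r=1$.*

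*(b) For any batches and a known $\tau$, some test that does not use the rule has risk at most $0.1$ against all jumps $\Delta$ at level $C\,d\min\{r,\log n\}$. If $\tau$ is unknown, it suffices to add $C\log n$ to the level.*

In this setting, a known jump in one coordinate is as hard to detect, up to constants, as an arbitrary jump in all coordinates.

### 3.3 General models

Let $\mathcal F$ be any class of functions from an input space to $[-1,1]$, such as a family of neural networks with bounded output. Consider the model
$$
Y_k=f(x_k)+z_k^\top w_k+\varepsilon_k,\qquad f\in\mathcal F,\quad z_k,w_k\in\mathbb R^3. \tag{2}
$$
The rule now produces the pairs $(x_k,z_k)$. Problem (P0) concerns a jump of $w_k$ by $e_1$ at a known time. As in (1), $\mathcal J$ is the squared distance from the true means to the models (2) with constant parameters.

**Theorem 3 (Detection is as hard as learning).** *Let $L>4$ and $\gamma>0$. Suppose that there are inputs $x_1,\dots,x_N$ and a finite set $\mathcal G\subset\mathcal F$ with the following property. Writing $\mu_f=(f(x_k))_{k\le N}$, every randomized estimator $\hat\mu$ based on $Y\sim\mathcal N(\mu_f,I)$ satisfies*
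$$
\max_{f\in\mathcal G}\ \mathbb P_f\big(\|\hat\mu-\mu_f\|^2>L\big)\ge\gamma .
$$
*Then, for suitable batches and $\tau$, the following holds for (P0) in model (2) at level $L/4-1$.*

*(a) With $r=1$, $n=2N$ and an unknown rule, every test has risk at least $\gamma$.*

*(b) For every $\delta>0$, with $r=2$ and $n=2N+1$, there is a known deterministic rule for which every test has risk at least $\gamma-\delta$.*

Thus any lower bound for learning $\mathcal F$ on a fixed design that is proved with finitely many hypotheses becomes a lower bound for monitoring one weight. Part (b) uses extremely large values of the two auxiliary weights. Theorem 2 shows that linear models need no such device.

Conversely, learning the full model is enough for detection. Suppose that its means can be estimated with squared error at most $L$, with probability $1-\alpha$, on every fixed design of size at most $n$. Cut the batches at $\tau$ and estimate the means on each of the at most $r+2$ pieces. Reject when the combined estimate is at squared distance more than $(r+2)L$ from the models without a change. By the union bound and the triangle inequality, the risk is at most $2(r+2)\alpha$ at any level above $4(r+2)L$.

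### 3.4 Restricting the feedback

We return to the linear model. A *release mechanism* $Q$ maps the data of each batch to a random message. The rule sees only covariates and messages, while the test sees everything.

We say that $Q$ has *loss at most $\eta$* if, for every batch with a design $X$ of rank $d$ and a constant parameter, some estimator computed from $X$ and the message satisfies
$$
\sup_\theta\ \mathbb E\|X(\hat\theta-\theta)\|^2\le(1+\eta)\,d .
$$
Least squares on the full data attains $\eta=0$. Let $\mathcal R^Q_r(\rho)$ be $\mathcal R^{\rm unk}_r(\rho)$ with the rules restricted in this way, and let $\Phi$ be the standard normal distribution function.

**Theorem 4 (Optimal release).** *Let $d\ge3$, $r\ge1$ and $\eta>0$.*

*(a) Releasing the responses with added $\mathcal N(0,\eta)$ noise has loss at most $\eta$ and gives*
$$
\mathcal R^Q_r(\rho)\le2\,\Phi\Big(-\tfrac12\sqrt{\rho\eta/(1+\eta)}\Big).
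$$

*(b) For every mechanism with loss at most $\eta$ and every integer $2\le m\le d-1$,*
$$
\mathcal R^Q_r(\rho)\ge2\,\Phi\Big(-\sqrt{m\eta\, d/(d-1)}\Big)\ \mathbb P\big(\chi^2_{m-1}>\rho/4\big).
$$

*In particular, if $\eta\to0$, $\rho\eta\to h^2\in(0,\infty)$ with $h>0$, and $\rho\le3d$, then the best risk over all mechanisms tends to $2\Phi(-h/2)$.*

Part (a) is the known randomization argument [10, 11, 12]. Part (b) says that, in this regime, a learner that gives up a fraction $\eta$ of its accuracy can guarantee the monitor at most the same fraction of the information about the jump.

## 4 Conclusion

A few retrainings can remove the advantage of sparse alternatives. In the Gaussian linear model with an unknown rule, the score test still attains the detection boundary once it is given about $rd$ more degrees of freedom. A guarantee that does not grow with $rd$ requires a restriction on the feedback.

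Two questions remain for known rules. Our lower bounds say nothing about a single retraining, and for large $r$ and $d$ the bounds on the boundary in Theorem 1 differ by a factor of about two.

## Outline of Appendix

Appendix A proves the upper bounds for linear models, and Appendix B proves the lower bounds. Appendix C treats general models. Appendix D treats release mechanisms.

## A Upper Bounds

**Proof of Proposition 1.** Let $p=|T|$. Let $Z$ consist of the columns of $X$ and the columns of $X_+$ indexed by $T$. The range $\mathcal L$ of $\Pi_T$ lies in the column space of $Z$ and has dimension at most $p$.

For $j<r$, let $V_j\subset\mathbb R^{B_j}$ be the column space of the rows of $Z$ in $B_j$. If $B_j$ lies on one side of $\tau$, the additional columns either vanish there or repeat columns of $X$, so $\dim V_j\le d$. At most one batch contains indices on both sides of $\tau$, and for that batch $\dim V_j\le d+p$.

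Let $V_r$ be the image of $\mathcal L$ under restriction to $B_r$, so that $\dim V_r\le p$. Then $\mathcal L\subset V_0\oplus\dots\oplus V_r$, and hence
$$
\|\Pi_T\varepsilon\|^2\le\sum_{j=0}^r\|\Pi_{V_j}\varepsilon_{B_j}\|^2 .
$$
Each $V_j$ is determined before the noise of $B_j$ is drawn. Given the past, the $j$th term is therefore $\chi^2_{\dim V_j}$. Add independent squared Gaussians to each term until its degrees of freedom equal the deterministic bound above. The enlarged terms are independent chi-square variables with at most $rd+2p$ degrees of freedom in total. This proves the domination.

Under the null, $R_n(\tau,T)=\|\Pi_T\varepsilon\|^2$, and the union bound gives the false alarm rate. Under (P1), take the true $\tau$ and a set $T$ of size $P$ containing the support of $\Delta$. Then
$$
\sqrt{R_n(\tau,T)}\ge\sqrt{\mathcal J}-\|\Pi_T\varepsilon\| .
$$
The test therefore rejects whenever $\mathcal J>4H$ and $\|\Pi_T\varepsilon\|^2\le H$. ∎

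**Proof of the upper bounds in Theorem 1.** Let $v=\widetilde Xe_1$, so that $\mathcal J=\|v\|^2$ under the alternative. Reject if $\|v\|^2\ge\rho$ and $v^\top Y>\|v\|^2/2$.

The statistic $v^\top Y$ equals $v^\top\varepsilon$ under the null and $\|v\|^2+v^\top\varepsilon$ under the alternative. Either error counted in the risk implies
$$
\|\Pi_{\{1\}}\varepsilon\|^2=\frac{(v^\top\varepsilon)^2}{\|v\|^2}\ge\frac\rho4 ,
$$
and Proposition 1 applies. Finally, any test for an unknown rule can be used when the rule is known, so $\mathcal R^{\rm kn}_r\le\mathcal R^{\rm unk}_r$. ∎

**Proof of Theorem 2(b).** Put $\alpha=0.05$. If $r\le\log n$, apply Proposition 1 with $P=d$, together with the bound $q_{\chi^2_K}(a)\le2K+3\log(1/a)$ from [17]. If $\tau$ is known, omit the maximum over $\tau$ and the factor $n$ in $H$.

For $r>\log n$ we use [4, Theorem 1]. It states that if the $k$th row of a matrix $Z$ is determined before $\varepsilon_k$ for every $k$, then with probability at least $1-a$,
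$$
\varepsilon^\top Z(I+Z^\top Z)^{-1}Z^\top\varepsilon\le\log\det(I+Z^\top Z)+2\log(1/a).
$$
For each candidate changepoint $t$, apply this with $a=\alpha/n$ to the matrix $Z_t$ with rows
$$
\big(x_k,\ x_k\mathbf 1\{k>\tau\},\ x_k\mathbf 1\{k>t\}\big).
$$
Under the null, $\tau$ is chosen arbitrarily. By Hadamard's inequality, the right-hand side is at most $b=3d\log(1+n)+2\log(n/\alpha)$.

Let $\mu$ be the vector of true means, and let $\hat\mu$ be the least squares fit over all changepoints and all bounded $(\theta,\Delta)$. Then $\hat\mu-\mu=Z_tw$ for some $t$ and some $w$ with $\|w\|^2\le6d$. With probability at least $1-\alpha$, the error $D=\|\hat\mu-\mu\|^2$ satisfies
$$
D\le2\varepsilon^\top(\hat\mu-\mu)\le2\sqrt{b(D+6d)}\le D/2+3d+2b .
$$
Hence $D\le6d+4b$.

Reject if the squared distance from $\hat\mu$ to the column space of $X$ exceeds $6d+4b$. By the triangle inequality, the risk is at most $2\alpha$ at every level above $4(6d+4b)=O(d\log n)$. ∎

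## B Lower Bounds for Linear Models

All our lower bounds use the following form of Le Cam's argument. Draw a null instance and an alternative instance at random. Suppose that the two joint laws of the data and some auxiliary variables are within total variation $\delta_0$ and $\delta_1$ of a common law $\mathbb Q$. Suppose also that an event $A$ implies $\mathcal J\ge\rho$ under the alternative. Then every test has risk at least
$$
\mathbb Q(\psi=1)+\mathbb Q(\psi=0,A)-\delta_0-\delta_1\ \ge\ \mathbb Q(A)-\delta_0-\delta_1. \tag{3}
$$
We write $\beta=0$ under the null, $\beta=1$ under the alternative, and $s=1-2\beta$.

### B.1 The construction

The parameter contains two copies of one Gaussian vector, with a relative sign that depends on the hypothesis. The two copies are measured in turn. The first covariate cancels the difference between the two predictions, in the manner of a self-tuning regulator [15].

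Fix integers $m,p\ge1$ and $q,g\ge2$. Set
$$
p_j=g^{j+1}p\quad(j\ge-1),\qquad n_j=p_j-p_{j-1}\quad(j\ge0).
$$
Covariates lie in $\mathbb R\times\mathbb R^m\times\mathbb R^m$, and any further coordinates are zero. Draw
$$
\xi\sim\mathcal N(0,p^{-1}I_m),\qquad \theta=(0,\ \xi,\ s\xi).
$$

The first $\tau$ covariates equal $(1,0,0)$. They are followed by stages $j=0,\dots,q$. For each $i\le m$, stage $j$ contains $n_j$ copies of the covariate
$$
(u_{j,i},\,e_i,\,0)\ \text{ if $j$ is even},\qquad (u_{j,i},\,0,\,e_i)\ \text{ if $j$ is odd}.
$$
Let $\bar Y_j\in\mathbb R^m$ collect the $m$ average responses in stage $j$. The vectors $u_j$ are defined recursively by
$$
u_j=2\sum_{l<j,\ j-l\text{ odd}}\zeta_l,\qquad \zeta_j=\frac{n_j}{p_j}\Big(\bar Y_j-\sum_{l<j}\zeta_l\Big). \tag{4}
$$
This rule is deterministic and uses only earlier stages. It does not involve $\xi$ or $\beta$.

**Lemma 1.** *Under both hypotheses, the $\zeta_j$ are independent with*
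$$
\zeta_j\sim\mathcal N\big(0,(p_{j-1}^{-1}-p_j^{-1})I_m\big),
$$
*and the data have the same law.*

*Proof.* Let $s_j=1$ for even $j$ and $s_j=s$ for odd $j$. The vectors $Y_j^*=s_j(\bar Y_j-\beta u_j)$ equal $\xi$ plus independent $\mathcal N(0,n_j^{-1}I)$ noise. The posterior means $\hat\xi_j=\mathbb E[\xi\mid Y_0^*,\dots,Y_j^*]$ satisfy $\hat\xi_{-1}=0$ and
$$
\hat\xi_j-\hat\xi_{j-1}=\frac{n_j}{p_j}\big(Y_j^*-\hat\xi_{j-1}\big).
$$
These increments are independent centered Gaussian vectors with the stated covariances.

We show by induction that $\zeta_j=s_j(\hat\xi_j-\hat\xi_{j-1})$. The product $s_js_l$ equals $1$ if $j-l$ is even and $1-2\beta$ otherwise. The induction hypothesis therefore gives
$$
s_j\hat\xi_{j-1}=\sum_{l<j}s_js_l\zeta_l=\sum_{l<j}\zeta_l-\beta u_j .
$$
It follows that $s_j(Y_j^*-\hat\xi_{j-1})=\bar Y_j-\sum_{l<j}\zeta_l$, which completes the induction.

By (4), the covariates and the averages $\bar Y_j$ are fixed functions of $(\zeta_j)$. The remaining data are the first $\tau$ responses and the deviations from the group averages. They are pure noise, independent of $(\zeta_j)$, with the same law under both hypotheses. ∎

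**Lemma 2.** *For $a\in\{0,1\}$, let*
$$
J_a=\min_{w\in\mathbb R^m}\ \sum_{j\equiv a\ (\mathrm{mod}\ 2)}n_j\|u_j-w\|^2 .
$$
*The jump $e_1$ has $\mathcal J=\tau J/(\tau+J)$ with $J=J_0+J_1$. If the odd stages are deleted, the same formula holds with $J=J_0$. Moreover, there are independent $\chi^2_m$ variables $C_0,\dots,C_{q-2}$ such that*
$$
J_a\ge4(1-1/g)^4\sum_{j\le q-2,\ j\equiv a}C_j .
$$

*Proof.* Regress $X_+e_1$ on $X$, and let $c$ be the first coefficient. Minimizing over the other coefficients leaves $\tau c^2+(1-c)^2J$, whose minimum is $\tau J/(\tau+J)$.

To bound $J_a$, split each weight $n_j$ into $(1-1/g)n_j$ and $n_j/g$. Pair the first part of term $j$ with the second part of term $j+2$, whose weight is $n_{j+2}/g=gn_j$. For every $w$,
$$
\begin{aligned}
(1-1/g)n_j\|u_j-w\|^2+gn_j\|u_{j+2}-w\|^2
&\ge\frac{n_j\|u_{j+2}-u_j\|^2}{g/(g-1)+1/g}\\
&\ge(1-1/g)^2\,n_j\|u_{j+2}-u_j\|^2 .
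\end{aligned}
$$
By (4), $u_{j+2}-u_j=2\zeta_{j+1}$. Since $n_j(p_j^{-1}-p_{j+1}^{-1})=(1-1/g)^2$, Lemma 1 shows that the variables
$$
C_j=\frac{n_j\|\zeta_{j+1}\|^2}{(1-1/g)^2}
$$
are independent $\chi^2_m$. Summing over $j$ proves the bound. ∎

### B.2 Proof of the lower bounds in Theorem 1

*Known rule.* Take $m=\lfloor(d-1)/2\rfloor$ and $q=r\ge2$; the case $r=1$ is trivial. Let each stage be a batch, and put the first $\tau$ observations in $B_0$. By Lemma 1 and (3), every test has risk at least $\mathbb P(\mathcal J\ge\rho)$. By Lemma 2, $J$ is at least $4(1-1/g)^4$ times a $\chi^2_{m(r-1)}$ variable. Let $\tau\to\infty$ and $g\to\infty$.

*Unknown rule.* Take $m=d-1$ and $q=2r$. Remove the last block of coordinates, so that $\theta=(0,\xi)$. Only the even stages are carried out, and they form the $r+1$ batches.

The rule attached to $(\xi,\beta)$ simulates the odd stages with its private seed and then applies (4). This is an admissible rule for every $(\xi,\beta)$. The observed data are a part of the data in Lemma 1, so their law is the same under both hypotheses.

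By Lemma 2, $J=J_0$ is at least $4(1-1/g)^4$ times a $\chi^2_{r(d-1)}$ variable. Conclude as before. ∎

### B.3 Proof of Theorem 2(a)

For $r\ge2$, use the construction for a known rule with
$$
m=\lfloor(d-1)/2\rfloor,\qquad g=2,\qquad p=1000\,m,\qquad q=\min\big\{r,\lfloor\tfrac14\log_2n\rfloor\big\}.
$$
For $r=1$, use the construction for an unknown rule with $m=d-1$, $g=2$, $p=1000\,m$ and $q=2$.

For large $d_0$ we have $q\ge2$. Since $m\le n^{1/3}$, the stages contain at most
$$
mp\,2^{q+1}\le2000\,n^{11/12}\le n/2
$$
observations. Place all the other observations before the change, so that $\tau\ge n/2\ge mq$.

By Lemma 2, $J$ is at least one quarter of a $\chi^2_{m(q-1)}$ variable. Chebyshev's inequality gives $\mathbb P(\chi^2_K<K/2)\le8/K$. Hence, with probability at least $0.98$,
$$
\mathcal J\ge\tfrac12\min\{\tau,J\}\ge\frac{m(q-1)}{16}\ge c\,d\min\{r,\log n\}.
$$

It remains to enforce boundedness. Markov's inequality gives $\mathbb P(\|\xi\|>1)\le m/p$. The even and the odd subsequences of $(u_j)$ are martingales, and their final second moments sum to at most $4m/p$. Doob's inequality therefore gives $\mathbb P(\max_j\|u_j\|>1)\le4m/p$.

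Clip the entries of $u_j$ to $[-1,1]$, and condition the prior on $\|\xi\|\le1$. This changes each data law by at most $5m/p=0.005$ in total variation. By (3), the risk is at least $0.97$. ∎

## C General Models

**Proof of Theorem 3(a).** By the minimax theorem for finitely many hypotheses, there is a prior $\pi$ on $\mathcal G$ under which every estimator has squared error above $L$ with probability at least $\gamma$.

Draw $f\sim\pi$, then $Y\sim\mathcal N(\mu_f,I)$, and then $f'$ from the posterior $\pi(\cdot\mid Y)$. Given $Y$, the functions $f$ and $f'$ are i.i.d. Hence $(Y,f,f')$ and $(Y,f',f)$ have the same law, a standard symmetry often called the Nishimori identity. Since $\mu_{f'}$ is an estimator, the event
$$
A=\{\|\mu_f-\mu_{f'}\|^2>L\}
$$
has probability at least $\gamma$.

Let $w=0$ before the change. The first batch has inputs $x_1,\dots,x_N$, with $z_1=(U,0,0)$ for $U=4(2+\sqrt L)$ and $z_k=0$ for $k\ge2$. The changepoint is at the start of the last batch. That batch repeats the inputs, with $z=(h_k,0,0)$ at input $x_k$, where $h_k=f(x_k)-f'(x_k)$.

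Under the null, the true function is $f$ and the rule draws $f'$ from the posterior. Under the alternative, the true function is $f'\sim\pi$ and the rule draws $f$ from the posterior. In both cases the means in the last batch are $f(x_k)$. The joint law of $(f,f')$ and the data is therefore the same under both hypotheses.

Next we bound $\mathcal J$ on $A$ under the alternative. Consider any model without a change, with function $f_0\in\mathcal F$ and first weight $c$.

- If $|c|>1/4$, the first observation alone contributes at least $(U/4-2)^2=L$.
- If $|c|\le1/4$, then for each $k\ge2$ the two residuals at $x_k$ differ by $(1-c)h_k$. Since $h_1^2\le4$, their squares sum to at least
$$
\tfrac12(1-c)^2\sum_{k\ge2}h_k^2\ge\frac{L-4}{4} .
$$

Thus $\mathcal J\ge L/4-1$ on $A$, and (3) applies. ∎

**Proof of Theorem 3(b).** The rule in (a) needs the ordered pair $(f,f')$. We store in the two auxiliary weights a table with one pair for each rounded value of the posterior. One additional observation then reveals the relevant entry and almost nothing about the others. The idea of revealing a single function value and nothing else comes from secure computation [16].

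*The table.* Fix $\epsilon>0$. Partition the probability vectors on $\mathcal G$ into finitely many measurable cells $1,\dots,M$, each of total variation diameter at most $\epsilon$. Choose a vector $\pi_l$ in cell $l$. Let $i=i(Y)$ be the cell of the posterior after the first batch.

Draw the true function $f_*\sim\pi$ and, independently, $f_l\sim\pi_l$ for each $l$. Let $t_l\in\{1,\dots,|\mathcal G|^2\}$ encode the ordered pair $(f_*,f_l)$ under the null and $(f_l,f_*)$ under the alternative. Under each hypothesis, the joint law of $Y$ and the pair encoded by $t_i$ is within $\epsilon$ of the law of $(Y,f,f')$ in (a).

*The weights.* Let $b_1,\dots,b_M$ be uniform on $\{1,\dots,K\}$, and let $D$ be uniform on $[-\sqrt\Lambda,\sqrt\Lambda]$. These variables are independent of each other and of everything above. Take an integer $G>2(M!\,|\mathcal G|^2+MK)$ and set
$$
w^{(2)}=D+\Lambda\sum_{l=1}^M(M!\,t_l-l\,b_l)\,G^l,\qquad w^{(3)}=\Lambda\sum_{l=1}^Mb_l\,G^l .
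$$

*The rule.* The first batch is as in (a). The middle batch is a single observation with input $x_1$ and $z=(0,1,i)$. Its response is
$$
\Lambda\sum_{l=1}^M\big(M!\,t_l+(i-l)b_l\big)G^l+D+f_*(x_1)+\varepsilon. \tag{5}
$$
The rule divides (5) by $\Lambda$, rounds to an integer, and expands the result in base $G$ with digits in $(-G/2,G/2]$. With probability tending to one as $\Lambda\to\infty$, the digit at position $i$ is $M!\,t_i$.

The rule reads the pair from this digit and builds the last batch as in (a). If the digit is invalid, it uses a fixed default pair. This rule is deterministic and does not depend on the parameters or on the hypothesis.

*Nothing else is revealed.* Condition on $Y$, $f_*$ and the table. For $l\ne i$, the coefficient of $G^l$ in the sum in (5) is
$$
(i-l)\Big(b_l+\frac{M!\,t_l}{i-l}\Big).
$$
The shift of $b_l$ is an integer of size at most $M!\,|\mathcal G|^2$. Deleting all these shifts and the term $f_*(x_1)$ changes the law of (5) by at most
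$$
\frac{M\cdot M!\,|\mathcal G|^2}{K}+\frac1{2\sqrt\Lambda}
$$
in total variation. After the deletion, this law depends only on $(i,t_i)$.

When the pair is decoded correctly, the means in the last batch are the values of its first member under both hypotheses. So, for large $K$ and $\Lambda$, both joint laws of the data and the pair are within $2\epsilon$ of one common law, under which $A$ has probability at least $\gamma$.

The bound on $\mathcal J$ from (a) holds on $A$ whenever the last batch is built from the correct pair, because the auxiliary covariates vanish in the first and last batches. Under the common law it is always built from that pair. By (3), the risk is at least $\gamma-4\epsilon$. Take $\epsilon=\delta/4$. ∎

## D Release Mechanisms

**Proof of Theorem 4(a).** Release $Y_k+\sqrt\eta\,\varepsilon_k'$, where the $\varepsilon'_k$ are independent standard Gaussians. Least squares on the release has loss $\eta$.

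The test can compute $Y_k'=Y_k-\varepsilon_k'/\sqrt\eta$. Its noise has variance $1+1/\eta$ and is independent of the released noise $\varepsilon+\sqrt\eta\,\varepsilon'$. It is therefore independent of the entire design.

With $v=\widetilde Xe_1$, reject if $\|v\|^2\ge\rho$ and $v^\top Y'>\|v\|^2/2$. Given the design, each error counted in the risk has probability at most $\Phi\big(-\tfrac12\sqrt{\rho\eta/(1+\eta)}\big)$. ∎

**Proof of Theorem 4(b).** We use two batches, with the changepoint between them. The first design $X_0$ contains $N$ copies of $e_1$ and one copy of each of $e_2,\dots,e_d$.

Draw $\theta\sim\mathcal N(0,\sigma^2(X_0^\top X_0)^{-1})$. Given the first batch,
$$
\theta\sim\mathcal N\big(\bar\theta,\ \kappa(X_0^\top X_0)^{-1}\big),\qquad\kappa=\frac{\sigma^2}{1+\sigma^2},
$$
where $\bar\theta$ is the posterior mean. Conditioning further on the message and on the learner's estimator $\hat\theta$ does not change this law. Hence
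$$
\mathbb E\|X_0(\hat\theta-\bar\theta)\|^2=\mathbb E\|X_0(\hat\theta-\theta)\|^2-\kappa d\le d(\eta+1-\kappa).
$$
There is therefore a fixed set $S\subset\{2,\dots,d\}$ of size $m$ such that $a=(\bar\theta-\hat\theta)_S$ satisfies
$$
\mathbb E\|a\|^2\le\frac{md}{d-1}\,(\eta+1-\kappa). \tag{6}
$$

The rule attached to $(\theta,\beta)$ sets $u=s(\theta-\hat\theta)_S$. It needs only the message to do so. For each $i\in S$, the second batch contains $N$ copies of $e_i+2u_ie_1$. The corresponding mean is
$$
\theta_i+2u_i(\theta_1+\beta)=\hat\theta_i+u_i+2u_i\theta_1 .
$$

Given the first batch and the message, $\theta_1$ is independent of $\theta_S$. Once $\hat\theta$ and $u$ are also given, the second batch thus has the same law under both hypotheses. The only remaining evidence is $u$, whose conditional law is $\mathcal N(sa,\kappa I_m)$.

As in Lemma 2,
$$
\mathcal J=\frac{NJ}{N+J},\qquad J=\frac{4N}{N+1}\,\|u\|^2 .
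$$
Fix $t>\rho/4$. For large $N$, the inequality $\|u\|^2>t$ implies $\mathcal J\ge\rho$.

Let $\varphi_\pm$ be the densities of $\mathcal N(\pm a,\kappa I_m)$. Every test has risk at least
$$
\mathbb E\int_{\|u\|^2>t}\min\{\varphi_+,\varphi_-\}\,du\ \ge\ \mathbb E\Big[2\Phi\big(-\|a\|/\sqrt\kappa\big)\Big]\ \mathbb P\big(\kappa\chi^2_{m-1}>t\big).
$$
Here we restricted the integral to those $u$ whose component in a hyperplane orthogonal to $a$ has squared norm above $t$.

The function $y\mapsto\Phi(-\sqrt y)$ is convex and decreasing. Apply Jensen's inequality and (6), and then let $\sigma\to\infty$ and $t\downarrow\rho/4$. This proves (b).

For the last statement of the theorem, take $m=\lceil\rho/4+\rho^{2/3}\rceil$. Since $\rho\to\infty$ and $\rho\le3d$, we eventually have $m\le d-1$. Moreover, $m\eta\to h^2/4$ and $\mathbb P(\chi^2_{m-1}>\rho/4)\to1$. The bounds in (a) and (b) then both tend to $2\Phi(-h/2)$. ∎
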